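# Limits of the unitary-propagation universality class for random 3-SAT with heavy-tailed degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deroulers and Monasson predicted that unitary propagation solves random 3-SAT near its threshold with probability $\exp[-N^{\lambda}\Phi(\epsilon N^{\theta})]$, where $\lambda=1/6$ and $\theta=1/3$, regardless of the degree sequence. We find the limits of this law for unitary propagation with random free choices, when clauses are independent (Poisson) and variable frequencies follow a fixed profile. If the $k$-th variable has frequency proportional to $k^{-\beta}$, the law holds with their scaling function for every $0\le\beta<2/3$, even when the degrees have infinite variance. At $\beta=2/3$ it fails: the threshold is $4/\pi$ and $\theta=1/6$. Other profiles realize every value $\lambda=\theta\in(0,1/3)$. In these new classes the scaling form is proved up to constant factors. No profile has $\lambda>1/3$.

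---

***Introduction.*** A universality class is understood once we know which changes of the model it survives. We take up this question for the class that Deroulers and Monasson [1] associated with the unitary propagation (UP) rule of satisfiability solvers. On random 3-SAT with $N$ variables, the simplest UP algorithm succeeds with positive probability below $\alpha_R=8/3$ clauses per variable [3,4]. Using a scaling Ansatz, the authors of [1] found that its success probability obeys

$$-\ln P\big((1+\epsilon)\alpha_R,N\big)\simeq N^{\lambda}\,\Phi(\epsilon N^{\theta}),\qquad \lambda=\tfrac16,\quad\theta=\tfrac13 .$$

They argued from the universality of critical random graphs that the degree sequence plays no role. They also observed that tuned mixtures of clause lengths can change $\lambda$, and asked whether structured inputs can change $\theta$. Their longer paper [2] finds a second class for mixtures of 2- and 3-clauses, again with $\theta=1/3$.

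A natural test is the scale-free ensemble [5], in which variable $k$ has frequency proportional to $k^{-\beta}$. Critical random graphs change class at $\beta=1/3$, where the third moment of the degrees diverges [7]. We prove that UP keeps its class for all $\beta<2/3$, because frequent variables are forced long before the run becomes critical. At $\beta=2/3$, criticality moves to the start of the run and new exponents appear. This is also the value above which the formulas are unsatisfiable at every ratio [6]. We know of no earlier analysis of the critical window of UP for these inputs.

***Definitions of input distribution and algorithm.*** A *profile* is a nonincreasing function $w:(0,1]\to(0,\infty)$ with integral 1. Variable $k$ has weight $w_k=w(k/N)$. Put $\kappa=3\alpha/4$. Each of the eight clauses on three distinct variables $i,j,k$ occurs an independent Poisson number of times, with mean $\kappa w_iw_jw_k/N^2$. The expected number of clauses is $(\alpha+o(1))N$.

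Algorithm R satisfies a 1-clause whenever one exists, say the one whose variable has least index. Otherwise it gives a random value to a uniformly chosen unassigned variable. It fails if two opposite 1-clauses appear. We write $P(\alpha,N)$ for its probability of success.

Define

$$g(x)=\int_0^1 w\,e^{-wx^2}dt,\qquad \Gamma(x)=x+\frac{g(x)}{|g'(x)|},\qquad \rho=\inf_{x>0}\Gamma(x),\qquad \alpha_R=\tfrac43\rho^2 .$$

Let $\zeta(\nu)$ be the solution of $\nu=-2^{1/3}\mathrm{Ai}'(\zeta)/\mathrm{Ai}(\zeta)$ lying to the right of all zeros of the Airy function, and set

$$\bar c(\nu)=\tfrac12\big(\nu^2-2^{2/3}\zeta(\nu)\big),\qquad \Phi_n(\epsilon_0)=\int_0^\infty\bar c(t^n-\epsilon_0)\,dt .$$

The scaling function $\Phi$ of [1] is $\Phi_2$.

All bounds below are for $N$ large. The positive constants $c,C$ may depend on the profile and on $\alpha$, and are uniform in $\epsilon$ in Theorem 3. The symbol $\asymp$ means equality up to such constants.

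**Theorem 1 (all profiles).**
1. If $\alpha>\alpha_R$, then $P\le e^{-cN}$.
2. If $0<\alpha<\alpha_R$, then $P\ge N^{-C}$.
3. If $\alpha=\alpha_R>0$, then $P\ge e^{-CN^{1/3}}$.

**Theorem 2 (light profiles).** *Suppose $w(t)=o(t^{-2/3})$ as $t\to0$. Then $\Gamma$ has finitely many minimizers $x_j$, and $\Gamma(x)-\rho\sim b_j(x-x_j)^{n_j}$ with $n_j$ even. Let $n=\max n_j$ and $\lambda=(n-1)/(3n)$. For each fixed real $\epsilon_0$,*

$$\lim_{N\to\infty}\frac{-\ln P\big((1+\epsilon_0N^{-1/3})\alpha_R,N\big)}{N^{\lambda}}=\sum_{j:\,n_j=n}A_j\,\Phi_n(B_j\epsilon_0),$$

*where $B_j=(\rho^2/2)^{1/3}x_j/(\rho-x_j)$ and $A_j=(4/\rho)^{1/3}(2b_jB_j/\rho)^{-1/n}$.*

For $w\equiv1$ this gives $\alpha_R=8/3$, $n=2$ and $A_1=B_1=1$, as predicted in [1].

**Theorem 3 (marginal profiles).** *Suppose that, for some $D,\mu>0$, we have $|g'(x)|<D$ for all $x>0$ and $D-|g'(x)|\asymp x^\mu$ as $x\to0$. Then $\alpha_R=4/(3D^2)$. Put $\theta=\mu/(3\mu+3)$. There is $\epsilon_1>0$ such that, uniformly for $|\epsilon|\le\epsilon_1$,*

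$$-\ln P\big((1+\epsilon)\alpha_R,N\big)\asymp N^{\theta}\,\Psi(\epsilon N^{\theta}),\qquad
\Psi(x)=\begin{cases}(1+x)^{2+3/\mu},&x\ge0,\\[2pt] \dfrac{\ln(e+|x|)}{1+|x|},&x\le0.\end{cases}$$

**Theorem 4 (examples).**
1. Let $w(t)=(1-\beta)t^{-\beta}$. For $0\le\beta<2/3$, Theorem 2 applies with a single minimizer and $n=2$. For $\beta=2/3$, Theorem 3 applies with $\alpha_R=4/\pi$ and $\theta=1/6$. For $2/3<\beta<1$, $\alpha_R=0$.
2. A profile taking $m$ values has $\lambda\le\frac13-\frac1{6m}$, and equality is attained for every $m$.
3. Every $\mu>0$, hence every $\theta\in(0,1/3)$, occurs in Theorem 3.

Thus the $o$ in Theorem 2 cannot be replaced by $O$, and the exponent $1/3$ in Theorem 1 cannot be lowered.

***Analysis of the R algorithm.*** We represent the run as a queue driven by independent clocks. This adapts the exploration of inhomogeneous random graphs [8] and of Poisson hypergraphs [9].

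Call $p_k=w_k/N$ the *mass* of variable $k$, and put $s=\sum_kp_k^2$. When the set $S$ has been assigned, let $y=\sum_Sp_k$ and define the *time* by $u^2=y^2-\sum_Sp_k^2$. Assigning $k$ takes the time from $u$ to $u'$, where $u'^2=u^2+2yp_k$. We regard this step as occupying the interval $[u,u')$.

A 1-clause created by this step comes from a clause made of the false literal of $k$, a false literal of $S$, and a literal of an unassigned variable $j$. Such clauses have not been examined before. For each literal of $j$, their number is Poisson with mean $\kappa w_j(u'^2-u^2)/2$. We may therefore generate 1-clauses from independent Poisson processes, one per literal, with intensity $\kappa w_jv\,dv$.

Let $U_j$ be the first point of the two processes of $j$, so that

$$\mathbb P(U_j>v)=e^{-z_j},\qquad z_j=z_j(v)=\kappa w_jv^2 .$$

Let $H_j$ be independent exponentials of mean 1. Say that $j$ is *called* at $(v,h)$ if $U_j\le v$ or $H_j\le h$, and let $Y(v,h)$ be the called mass. Start with $h=0$. Whenever all called variables have been assigned, raise $h$ until another one is called. This *free call* is the uniform choice made by R. The other calls are *forced*.

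Ignoring contradictions, the clocks $(U_j,H_j)$ determine the order of assignment and a nondecreasing function $h(v)$. Let $Q(v)$ be the mass of the called variables whose step has not begun. R succeeds exactly when no variable receives a point of the opposite sign while it waits. Hence

$$P=\mathbb E\,e^{-\mathcal K},\qquad \mathcal K=\kappa N\int vQ(v)\,dv. \tag{1}$$

Interpolate $y$ linearly during each step, and define the *workload* $W(v)=Y(v,h(v))-y(v)$. It jumps up at calls and decreases at speed $y'$. Free calls occur only when it reaches zero. The run ends at time $1-o(1)$, after which $Q=W=0$.

During the step of $k$, the speed is $(u+u')/(2y(u))$. Since $u^2\le y(u)^2\le u^2+s$, we have

$$0\le y(v)-v\le\sqrt s,\qquad W-p_k\le Q\le W,\qquad 1-\frac{2s}{v^2}\le y'(v)\le1+\frac{p_k}v, \tag{2}$$

the last bounds holding for $v\ge4\sqrt s$.

Put $G(v)=g(\sqrt\kappa\,v)$. Comparing a monotone sum with its integral gives

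$$0\le1-e^{-h}G(v)-\mathbb EY(v,h)\le\int_0^{1/N}w\,dt. \tag{3}$$

The counterpart of the parameter $\delta_2$ of [1] is

$$\delta(v)=\frac{(1-v)|G'(v)|}{G(v)}=\frac{\sqrt\kappa-x}{\Gamma(x)-x},\qquad x=\sqrt\kappa\,v. \tag{4}$$

If $\alpha\le\alpha_R$, then $\delta\le\sqrt{\alpha/\alpha_R}$. If $\alpha>\alpha_R$, then $\delta>1$ somewhere in $(0,1)$. The derivative of $(1-v)/G$ is $(\delta-1)/G$.

Taking $x=w(t)^{-1/2}$ gives $1-g(x)\ge c\,x\,(t^{2/3}w(t))^{3/2}$. So if $t^{2/3}w(t)$ is unbounded, then $|g'|$ is unbounded near 0 and $\alpha_R=0$. Except in the proof of Theorem 1(1), we therefore assume $w(t)=O(t^{-2/3})$.

Write $L=N^{1/3}v$ and $M=L^3=Nv^3$. At most $CMz^{-3/2}$ variables have $z_k>z$. Consequently

$$s\le CN^{-2/3},\qquad \sum_kz_k^ae^{-bz_k}\le C_{a,b}M\quad(a>\tfrac32,\ b>0). \tag{5}$$

The mean rate at which the clocks $U_k$ call mass is

$$\bar\Delta_0(v)=\frac2{\kappa M}\sum_kz_k^2e^{-z_k}=|G'(v)|+O(1/M), \tag{6}$$

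because the summand is bounded and unimodal in $k$. Hölder's inequality gives $\sum z_k^2e^{-z_k}\le(\sum z_k^3e^{-2z_k})^{1/5}(\sum z_k^{7/4}e^{-3z_k/4})^{4/5}$. With (5), this shows that

$$\bar\Delta_0(v)\ge\tfrac14\quad\Longrightarrow\quad\sum_kz_k^3e^{-2z_k}\ge cM. \tag{7}$$

Finally, for independent times $T_k$ and real numbers $a_k$, symmetrization followed by Doob's inequality gives

$$\mathbb E\sup_{v\ge u}\Big|\sum_ka_k\big(1_{T_k>v}-\mathbb P(T_k>v)\big)\Big|^2\le16\sum_ka_k^2\,\mathbb P(T_k>u). \tag{8}$$

***Successful regime.*** Let $r_k$ be the hazard rate of $U_k$. Given the past, forced calls bring mass at rate $\Delta(v)=\sum_{k\text{ uncalled}}p_kr_k(v)$. We first bound the workload when its drift is negative.

**Lemma 1.** *Let $J_i=(t_{i-1},t_i]$, $1\le i\le m$, and let $\tau$ be a stopping time. Assume that:*

- *before $\tau$, $\Delta-y'\le-\gamma_i<0$ on $J_i$ whenever $W>0$;*
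- *the squared masses called in $J_i$ up to $\tau$ have expected sum at most $V_i$;*
- *$\mathbb EW(t_0)^2\le V_0$, and $\sum_iV_{i-1}/(\gamma_i|J_i|)^2$ is below a small absolute constant.*

*Then, with probability at least $0.9$, either $\tau<t_m$ or*

$$\int_{t_0}^{t_m}vW\,dv\le C\sum_i\frac{t_i(V_{i-1}+V_i)}{\gamma_i}\quad\text{and}\quad W(t_m)^2\le CV_m .$$

*Proof.* Let $E_i$ be the event that $\tau\ge t_i$ and $W(t_{l-1})\le\gamma_l|J_l|$ for all $l\le i$, with $E_0$ the whole space. Let $X_i$ be the compensated mass of forced calls in $J_i$, stopped at $\tau$.

On $E_i$, follow $W$ from the last time it reaches zero in $J_i$, or from $t_{i-1}$ if there is none. This bounds $W(t_i)$ by the mass of one free call plus $2\sup|X_i|$. Doob's inequality gives $\mathbb E[W(t_i)^2;E_i]\le CV_i$. By Chebyshev's inequality, $\mathbb P(\tau\ge t_m,\ E_m^c)$ is small.

The evolution equation for $W^2$ gives

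$$2\gamma_i\,\mathbb E\Big[1_{E_{i-1}}\int_{J_i}1_{v<\tau}W\,dv\Big]\le CV_{i-1}+V_i .$$

Markov's inequality completes the proof. ∎

Near the threshold we shall create a negative drift by delaying the heavy variables. Fix a large constant $L_0$, and put $L_i=2^iL_0$ and $u_i=N^{-1/3}L_i$.

**Lemma 2.** *Let $d\ge0$ be continuous, compactly supported in $[u_0,\infty)$, and linear on each $[u_i,u_{i+1}]$. Suppose $\omega(v)=d/v+|d'|$ is below a small constant. There is a law of independent clocks $U_k$, with relative entropy at most $C\int\omega^2M\,dv/v$ with respect to the original law, such that:*

- *$e^{-z_k}\le\mathbb P(U_k>v)\le2e^{-z_k}$, and $r_k+v|r_k'|\le Cz_k/v$ inside each interval;*
- *the mean rate $\bar\Delta$ equals $\bar\Delta_0-d'$ where $\bar\Delta_0\ge1/4$, and is at most $1/2$ elsewhere.*

*Proof.* Let $Z(v)=\sum_kp_kz_k^2e^{-2z_k}$. By (5), $Z+v|Z'|+v^2|Z''|\le Cv$. By (7), there is $c_0>0$ such that $Z\ge2c_0v$ wherever $\bar\Delta_0\ge1/4$. Choose a smooth $\varphi\ge c_0/2$ with $\varphi(t)=t$ for $t\ge c_0$, and define

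$$\eta=\frac d{v\,\varphi(Z/v)},\qquad \mathbb P(U_k>v)=e^{-z_k}+\eta(v)z_k^2e^{-2z_k}.$$

Then $\eta+v|\eta'|+v^2|\eta''|\le C\omega$. The ratio of the new density of $U_k$ to the old one is

$$1-\tfrac12v\eta'z_ke^{-z_k}-2\eta z_k(1-z_k)e^{-z_k}=1+O\big(\omega\min(z_k,1)\big),$$

which lies in $[1/2,2]$. The bounds on $r_k$ follow by differentiation. Also $\bar\Delta=\bar\Delta_0-(\eta Z)'$, which gives the second property. The relative entropy is at most the sum of the $\chi^2$-divergences, hence at most $C\int\omega^2\sum_kz_k^2e^{-z_k}\,dv/v$. Now use (5). ∎

Free calls also lower $\Delta$, by removing variables. To account for this, let $\chi$ be the constant 1 or, when $\alpha\le\alpha_R$, the nonincreasing function

$$\chi(v)=\min\Big\{1,\ \frac{(1-v)_+}{G(v)}+K_0N^{-1/3}\Big\}, \tag{9}$$

where $K_0$ is a large constant.

**Lemma 3.** *Use the original clocks (with $\bar\Delta=\bar\Delta_0$) or those of Lemma 2. Suppose that $|G'|\le1+1/L_0$ on $(0,u_0]$, and that $\chi\bar\Delta\le1-3\gamma_i$ on $[u_i,u_{i+1}]$ for $0\le i<m$, with $\gamma_i>0$. Suppose also that*

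$$(L_0\gamma_0)^{-2}+\sum_iL_i^{-3}\gamma_i^{-2} \tag{10}$$

*is below a small constant. Then, with probability at least $1/2$,*

$$N\int_0^{u_m}vW\,dv\le C\Big(L_0^2+\sum_i\gamma_i^{-1}\Big),\qquad W(u_m)^2\le\frac C{Nu_m}.$$

*Proof.* First, $e^{-h(v)}\le\chi(v)$ throughout the run with probability at least $0.9$. Indeed, where $\chi<1$, (3) gives $\mathbb EY(v,-\ln\chi)\le v-K_0G(1)N^{-1/3}$. The event that $k$ is uncalled at $(v,-\ln\chi(v))$ has the form $\{T_k>v\}$. By (5) and (8), with probability at least $0.9$ we have $Y(v,-\ln\chi)<v$ at all such $v$. But $Y(v,h(v))\ge v$ by (2).

On this event, $\Delta(v)\le\sum_kp_kr_k(v)1_{T_k>v}$, and the right side has mean $\chi\bar\Delta$. Write $r_k(v)=r_k(u_i)+\int_{u_i}^vr_k'$, and apply (8) and Minkowski's inequality. By (5), the largest deviation from the mean on $[u_i,u_{i+1}]$ has second moment at most $CL_i^{-3}$.

Let $\tau$ be the first time in $[u_0,u_m)$ at which $\Delta>1-2\gamma_i$, where $i$ indexes the current interval. By (10), such a time exists with probability at most $0.2$. Before $\tau$ the drift is at most $-\gamma_i$, by (2) and (10).

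The squared masses called after $u_i$ have expected sum at most $2\sum_kp_k^2e^{-z_k(u_i)}\le C/(Nu_i)$. For $v\le u_0$,

$$W(v)\le2\sqrt s+\sup_{t\le v}\big[Y(v,0)-Y(t,0)-(v-t)\big].$$

So (3) and (8) give $\mathbb E\sup_{v\le u_0}W^2\le CN^{-2/3}$, with $C$ independent of $L_0$. Apply Markov's inequality on $[0,u_0]$ and Lemma 1 on $[u_0,u_m]$. ∎

*Proof of Theorem 1(2).* Use the original clocks and (9). By (4) and (6), Lemma 3 applies with constant $\gamma_i$ on $O(\ln N)$ intervals covering the run. Thus $\mathcal K\le C\ln N$ with probability at least $1/2$, and (1) gives the claim. ∎

***Failure regime.*** When calls outpace assignments, a large queue forms and $\mathcal K$ is large.

*Proof of Theorem 1(1).* Choose $u\in(0,1)$ with $\delta(u)>1$, and a small $\eta>0$. Variables with weight above a suitable constant have total mass at most $\eta$. Apply Hoeffding's inequality to the others on a finite grid, and use monotonicity. Outside an event of probability $e^{-cN}$, we get $Y(v,h)=1-e^{-h}G(v)+O(\eta)$ uniformly.

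Since $W(u)\ge0$ and $s\to0$, we have $e^{-h(u)}\le(1-u)/G(u)+O(\eta)$. For $v>u$ it follows that

$$Q(v)\ge1-v-G(v)\frac{1-u}{G(u)}-O(\eta).$$

As $(1-v)/G(v)$ is strictly increasing near $u$, the right side exceeds a positive constant on a fixed interval. Hence $\mathcal K\ge cN$. ∎

We also need a version of this argument for early times.

**Lemma 4.** *Let $C_1N^{-1/3}\le r\le u\le1/4$, with $C_1$ a large constant. If $1-e^{-h_0}G(v)-v\ge r$ on $[u,2u]$, then*

$$\mathbb E\big[e^{-\mathcal K};\ h(u)\ge h_0\big]\le e^{-cNur^2}.$$

*Proof.* Let $0\le t\le\kappa Nu^2/2$. By Jensen's inequality, $e^{-\mathcal K}$ is at most the average of $e^{-tQ(v)}$ over $[u,2u]$. On the given event, (2) and (3) imply $Q(v)\ge r/2+Y(v,h_0)-\mathbb EY(v,h_0)$. Moreover, by (5),

$$\ln\mathbb E\,e^{-t(Y-\mathbb EY)}\le\sum_ke^{-z_k(u)}(e^{tp_k}-1-tp_k)\le\frac{Ct^2}{Nu}.$$

Take $t=cNur$ with $c$ small. ∎

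***Critical regime.*** For a marginal profile, propagation at time $v$ is carried by about $M=Nv^3$ variables of weight of order $v^{-2}$. Their critical window has width $M^{-1/3}$, and their distance from criticality is $v^\mu$. These two quantities meet at the value $N^{-\theta}$. We now turn this balance into bounds.

Given a small $e_0\ge0$ and a point $u_*=N^{-1/3}L_*$ of the grid $(u_i)$, let $d(u_0)=0$ and

$$d'=e_0+\hat\gamma_i,\qquad \hat\gamma_i=L_*^{-1/4}L_i^{-3/4}+L_0^{3/4}L_i^{-5/4},\qquad\text{on }[u_i,u_{i+1}]\subset[u_0,u_*].$$

Let $d$ return linearly to zero on $[u_*,2u_*]$. Summing geometric series gives $d(v)\le e_0v+CL_0^{1/2}N^{-1/3}$ on $[u_0,u_*]$, and

$$\text{relative entropy}\le C(e_0^2L_*^3+L_0L_*),\qquad\sum_i\hat\gamma_i^{-1}\le CL_*. \tag{11}$$

With $\gamma_i\asymp\hat\gamma_i$, these intervals contribute $O(1/L_0)$ to (10). We also use the standard entropy inequality: an event of probability at least $1/2$ under a law of relative entropy $I$ has original probability at least $e^{-2I}/4$.

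*Proof of Theorem 1(3).* Take $u_*\in[1,2)$, $e_0=K_1N^{-1/3}$, and $\chi$ as in (9). Where $\bar\Delta_0\ge1/4$, equations (4)–(6) give

$$\chi\bar\Delta\le(1+CK_0N^{-1/3}+C/M)(1-cd')\le1-c'\hat\gamma_i,$$

provided $K_1$ and $L_0$ are large. Elsewhere $\chi\bar\Delta\le1/2$. By Lemma 3, $\mathcal K\le CN^{1/3}$ with probability at least $1/2$ for the delayed clocks. Their relative entropy is $O(N^{1/3})$ by (11). ∎

*Proof of Theorem 3.* Since $g(x)\ge1-Dx$, we have $\Gamma\ge1/D=\Gamma(0^+)$. This gives $\alpha_R$. For $v\le2$,

$$\sqrt{1+\epsilon}\,(1-Cv^\mu)\le|G'(v)|\le\sqrt{1+\epsilon}\,(1-cv^\mu). \tag{12}$$

Put $\gamma=\max(|\epsilon|,N^{-\theta})$, and note that $1/3-\theta=\theta/\mu$.

*Lower bound on $P$.* Take $\chi=1$ and $e_0=\epsilon_+$. Let $u_*$ be the first grid point above

$$K\gamma^{1/\mu}\quad\text{if }\epsilon\ge-N^{-\theta},\qquad\qquad KN^{-1/3}/\gamma\quad\text{otherwise}.$$

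In both cases $L_*\ge K/\gamma$. Choose $L_0$ large, then $K$ large, then $\epsilon_1$ small.

Before $u_*$, (6) and (12) allow $\gamma_i=c\hat\gamma_i$ in Lemma 3. After $u_*$ we have $-d'\le\epsilon_++\gamma/4$. This is absorbed by the term $cv^\mu$ of (12) in the first case, and by the negative $\epsilon$ in the second. So we may take $\gamma_i=c(\gamma+u_i^\mu)$ there. These later intervals add $O(\gamma)$ to (10).

Lemma 3, (11) and the entropy inequality yield

$$-\ln P\le C\Big(\epsilon_+^2L_*^3+L_*+\sum_{u_i\ge u_*}\frac1{\gamma+u_i^\mu}\Big).$$

This is $O(N\gamma^{2+3/\mu})$ in the first case and $O(\gamma^{-1}\ln(e\gamma N^\theta))$ in the second, as required.

*Upper bound on $P$ above the window.* Suppose $\epsilon\ge K'N^{-\theta}$ with $K'$ large. By (12), Lemma 4 applies with $h_0=0$, $u=c\epsilon^{1/\mu}$ and $r=\epsilon u/4$. It gives $-\ln P\ge cN\epsilon^{2+3/\mu}$.

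*Upper bound on $P$ in and below the window.* Suppose $\epsilon\le K'N^{-\theta}$. Put $\bar u=\gamma^{1/\mu}$ and $\Xi=N\bar u^3\gamma^3=(\gamma N^\theta)^{1/\theta}\ge1$. Consider the intervals $[u,2u]$ with $u=2^{-i}\bar u$, $i\ge0$, for which $M=Nu^3$ satisfies $M\gamma^3\ge\sqrt\Xi$. Their number is $m\asymp\ln(e\Xi)$, and each has $M\gamma^2\ge cm/\gamma$. We must show that $P\le e^{-cm/\gamma}$.

By (12), $1-e^{-\gamma}G(v)-v\ge\gamma/8$ on $[2\bar u,4\bar u]$. Lemma 4, with $r=\min(\gamma/8,\bar u)$, shows that the event $h(2\bar u)\ge\gamma$ contributes at most $e^{-cm/\gamma}$ to (1).

On one of our intervals, put $\ell=1/(Nu^2)$ and call $k$ *small* if $p_k\le\gamma^{-1/2}\ell$. We claim that, outside an event of probability $C\gamma^{-1}e^{-cM\gamma^2}$, the following hold for all $v\in[u,2u]$, with sums over small $k$:

$$\sum p_kr_k(v)1_{U_k>v,\,H_k>\gamma}\ge1-C\gamma,\qquad
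\sum(p_k/\ell)^31_{U_k>2u,\,H_k>\gamma}\ge cM,\qquad
\sum(p_k/\ell)^31_{U_k>u}\le CM .$$

The means satisfy these bounds by (5)–(7) and (12). Here (5) shows that omitting the other variables changes the three means by $O(\gamma)$, $O(\gamma M)$ and $O(\gamma M)$. For the two lower bounds, use the inequality

$$\mathbb P\Big(\sum X_k\le\sum\mathbb EX_k-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EX_k^2}\Big)$$

for independent $X_k\ge0$. The sums of second moments are $O(1/M)$ and $O(M)$ respectively, and a grid of spacing $\gamma u$ handles all $v$. For the upper bound use Bernstein's inequality, the terms being at most $\gamma^{-3/2}$. This proves the claim.

Outside the exceptional events, forced calls of small variables therefore bring mass at rate at least $1-C\gamma$, and squared mass at a rate between $c\ell$ and $C\ell$. Let $\tau$ be the first time, in any of the $m$ intervals, at which these rate bounds fail.

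On $[u,2u]$, let $Q^-$ be a queue that starts empty, receives only these calls, and is served at speed $1+\gamma$. By (2), small variables are assigned no faster than this, so $Q\ge Q^--\gamma^{-1/2}\ell$. Before $\tau$, the process $q=\gamma Q^-/\ell$ has jumps at most $\sqrt\gamma$, drift at least $-C\gamma^2/\ell$, and variance rate $\asymp\gamma^2/\ell$.

Fix a smooth nondecreasing $\psi$ that equals $q^2$ on $[0,1]$ and is constant on $[2,\infty)$. Let $f=e^{-a\psi(q)}$ with $0<a\le1$. By Taylor's formula, for small $\gamma$ the drift of $f$ is at most

$$f\cdot\frac{a\gamma^2}{\ell}(-c+Cq).$$

Reflection contributes nothing, since $\psi'(0)=0$. Choose $a=a_0/(M\gamma^3)$, so that $a\gamma^2/\ell=a_0/(\gamma u)$. The integrand of $\mathcal K$ is at least $\kappa(q-\sqrt\gamma)/(\gamma u)$. If $a_0$ and then $\epsilon_1$ are small, it follows that

$$f\cdot\exp\Big(-\kappa N\int_u^vtQ\,dt+\frac{c(v-u)}{\gamma u}\Big),$$

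stopped at $\tau$, is a supermartingale. Since $f$ is bounded below, each interval completed before $\tau$ contributes a conditional factor at most $Ce^{-c/\gamma}$ to (1). Multiplying the $m$ factors and adding the exceptional contributions gives $P\le e^{-c'm/\gamma}$. ∎

***Scaling function.*** We now prove Theorem 2. For a light profile, dominated convergence gives $g'(0^+)=0$. So the analytic function $\Gamma$ tends to infinity at both ends of $(0,\infty)$, which proves the statement about its minimizers. Moreover

$$\Gamma'=gg''/g'^2, \tag{13}$$

so $g''(x_j)=0$. The quantities $\sqrt s$ and $\int_0^{1/N}w$ are now $o(N^{-1/3})$.

Put $v_j=x_j/\sqrt\kappa$. Fix $a>0$ so small that $2a<\min v_j$ and $|G'|\le1/8$ on $(0,a]$.

*Step 1: the heavy variables have gone by time $a$.* Choose $\eta>0$ with $\lambda+3\eta<1/3$, and let $\bar w=N^{\lambda+\eta}$. Define

$$S_i(v,h)=\frac1N\sum_kw_k^i1_{U_k>v,\,H_k>h},\qquad m_i(v)=\int_0^1w^ie^{-\kappa wv^2}dt .$$

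Outside an event of probability $e^{-c\bar w}$, every variable with $w_k>\bar w$ has $U_k\le a$, and uniformly for $a\le v\le1$ and $h\ge0$,

$$S_i=e^{-h}m_i+O(N^{-1/3-\eta})\quad(i=1,2),\qquad S_3=e^{-h}m_3+O(N^{-\eta}). \tag{14}$$

The first assertion is a union bound. For (14), restrict the sums to $w_k\le\bar w$. Their means are $e^{-h}m_i+O(1/N)$, as in (6). If $|t|\bar w^{i-1}=o(1)$, the factor $e^{-\kappa a^2w_k}$ in the probability of each term bounds the centred log-Laplace transform of $NS_i$ by $CNt^2$. Apply Chernoff's bound with $|t|=cN^{-1/3-\eta}$ for $i=1,2$, and with $|t|=N^{-2/3}$ for $i=3$. A grid of polynomial size and monotonicity give uniformity.

Along the run, $S_1=1-v-W+o(N^{-1/3})$ and $\Delta=2\kappa vS_2$. Forced calls have variance rate $2\kappa vS_3/N$. Thus, for $v\ge a$, jumps are at most $\bar w/N=o(N^{-2/3})$, and

$$\Delta-y'=\delta(v)-1-\beta_vW+o(N^{-1/3}),\qquad N\cdot\text{variance rate}=\delta\,\frac{m_3}{m_2}+O(W)+o(1), \tag{15}$$

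where $0\le\beta_v\le C$.

It is convenient to make (15) hold surely. If the estimates above ever fail along the run, continue $W$ from that time as a unit-speed queue. Let its Poisson arrivals have mass $m_3/(Nm_2)$ each and total mass rate $\delta$. This modification has probability at most $e^{-c\bar w}$, which is negligible on the scale $e^{-CN^\lambda}$.

*Step 2: the critical windows.* Fix large $\Lambda$, $T$ and $b$. The $j$-th window consists of the times with $\sqrt\kappa\,v=x_j+\xi N^{-1/(3n_j)}$ and $|\xi|\le\Lambda$. By (4), in this window

$$\nu:=N^{1/3}(1-\delta)=\frac{b_j\xi^{n_j}-\rho\epsilon_0/2}{\rho-x_j}+o(1).$$

Cut the window into blocks of length $TN^{-1/3}$, rounding its ends. In a block, speed up time by $N^{1/3}$ and set $q=N^{2/3}W$.

Take any sequence of blocks and past histories along which $\nu$ and the initial value of $q$ converge. Free calls keep $q$ within $o(1)$ of the Skorokhod reflection of its remaining increments. By (15) and the martingale central limit theorem [11], $q$ converges to reflected Brownian motion with drift $-\nu$. Its variance is $m_3/m_2=1/(2x_j^2)$, because $g''(x_j)=0$. The integral $\kappa N\int vW\,dv$ over the block converges to $\rho x_j\int_0^Tq\,dt$. If instead the initial value tends to infinity, (15) shows that this integral does too.

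The limit is the diffusion with death found in [1]. For unit variance and killing rate $q$, both

$$\sup_{q_0}\mathbb E_{q_0}e^{-\int_0^Tq}\qquad\text{and}\qquad\inf_{q_0\le b}\mathbb E_{q_0}\big[e^{-\int_0^Tq};\,q_T<b\big]$$

equal $e^{-(\bar c(\nu)+o(1))T}$ as $T\to\infty$. Indeed, the Neumann operator $\frac12\partial_q^2-\nu\partial_q-q$ is self-adjoint with compact resolvent in $L^2(e^{-2\nu q}dq)$. Its positive eigenfunction $e^{\nu q}\mathrm{Ai}(2^{1/3}q+\zeta(\nu))$ has eigenvalue $-\bar c(\nu)$. The survival probability at a fixed time $T_0>|\nu|$ is $O(e^{-T_0q_0})$, so it belongs to this space. Monotonicity in $\nu$ makes the convergence locally uniform. Also $\bar c(\nu)\sim1/(2\nu)$ as $\nu\to\infty$, so $\Phi_n$ is finite.

For our variance and killing rate, Brownian scaling gives the decay rate

$$(\rho^2/2)^{1/3}\,\bar c\big((4/\rho)^{1/3}x_j\nu\big).$$

Since the sequences of blocks and histories were arbitrary, the resulting conditional bounds are uniform, and we may multiply them over the blocks. Let $N\to\infty$ and then $T\to\infty$. The negative logarithm of the conditional expectation of $e^{-\kappa N\int vW}$ over the window is then, to leading order,

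$$N^{(n_j-1)/(3n_j)}\,\frac{(\rho^2/2)^{1/3}}\rho\int_{-\Lambda}^{\Lambda}\bar c\Big(B_j\Big(\frac{2b_j}\rho\xi^{n_j}-\epsilon_0\Big)\Big)d\xi. \tag{16}$$

The upper bound on the expectation holds from every initial state. The lower bound holds if $W\le bN^{-2/3}$ on entry, even when we require the same on exit.

*Step 3: upper bound on $P$.* We need only replace $Q$ by $W$ inside the windows. If a variable of weight above $\bar w$ is being assigned during a window, it has waited since time $a$, and $\mathcal K\ge c\bar w$. Otherwise $W-Q\le\bar w/N$ in the windows. These have total length $O(N^{\lambda-1/3})$, so the replacement changes $\mathcal K$ by $o(N^\lambda)$. Hence $-\ln P$ is at least the sum of the terms (16), up to $o(N^\lambda)$.

*Step 4: lower bound on $P$.* Use $Q\le W$. Apply Lemma 3 with $\chi=1$, adjusting $L_0$ by at most a factor 2 so that $a$ is a grid point. With probability at least $1/2$, the stretch $[0,a]$ contributes $O(\ln N)$ to $\mathcal K$ and ends with $W(a)^2\le C/N$.

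Cut the remaining gaps into intervals whose lengths start at order $N^{-1/3}$ next to each window and grow geometrically away from it. By (4) and (15), for large $\Lambda$ the drift on such an interval $J$ is at most $-\gamma_J$, where

$$\gamma_J\asymp\min_j\operatorname{dist}(J,v_j)^{n_j}\ge c\Lambda^2N^{-1/3}.$$

In Lemma 1 we may take $V_J=C|J|/N$. For forced calls this follows from (15). For free calls at times bounded away from 1, the conditional mean of $p_k^2$ is $S_2/(NS_1)\le C/N$ times that of $p_k$, and their total mass in $J$ is $O(|J|)$. The last interval has length of order one, and there the bound $S_2/N$ suffices.

The sum in the hypothesis of Lemma 1 is $O(b^2/\Lambda^4)+o(1)$. Choose $b$ large, then $\Lambda$ large. With conditional probability at least $0.9$, each gap contributes at most

$$C\sum_J|J|/\gamma_J+O(1)\le CN^\lambda/\Lambda$$

to $\mathcal K$, and delivers $W\le bN^{-2/3}$ to the next window. Hence $-\ln P$ is at most the sum of the terms (16) plus $CN^\lambda/\Lambda+o(N^\lambda)$.

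As $\Lambda\to\infty$, the coefficient in (16) tends to $A_j\Phi_n(B_j\epsilon_0)$ when $n_j=n$. The other windows contribute $o(N^\lambda)$. This proves Theorem 2. ∎

***Universality and its limits.*** It remains to check the examples of Theorem 4.

*Scale-free formulas.* The case $\beta=0$ is $\Gamma(x)=x+1/(2x)$. For $0<\beta<1$, put $z=(1-\beta)x^2$. Then $|g'(x)|$ is proportional to $x\int_1^\infty t^{1-1/\beta}e^{-tz}dt$, so

$$\frac{xg''}{g'}=\frac2\beta-3-\frac2{\int_1^\infty t^{1-1/\beta}e^{-(t-1)z}\,dt}.$$

The right side has strictly negative derivative in $z$. For $\beta<2/3$, (13) therefore shows that $\Gamma$ has a single minimizer, with $n=2$. At $\beta=2/3$,

$$|g'(x)|=\sqrt{\pi/3}\;\operatorname{erfc}(x/\sqrt3),$$

so $\mu=1$, $\theta=1/6$ and $\alpha_R=4/\pi$. For $\beta>2/3$, $t^{2/3}w(t)$ is unbounded and $\alpha_R=0$.

*Finitely many weights.* Here we design the degrees so as to flatten the trajectory, as is done for erasure codes [10]. If $w$ takes $m$ values, then $g''$ is a sum of $m$ exponentials in $x^2$ with coefficients linear in $x^2$. By Rolle's theorem it has at most $2m-1$ positive zeros, counted with multiplicity. So (13) gives $n\le2m$.

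For equality, let $\xi_1,\dots,\xi_m$ be the positive nodes of the $2m$-point Gauss–Hermite quadrature, and let $\omega_j$ be their weights. Give the value $c\xi_j^2$ to a fraction of the variables proportional to $\omega_je^{\xi_j^2}\xi_j^{-4}$, with $c$ normalizing the mean. The quadrature is exact up to degree $4m-1$. Hence, with $z=cx^2$,

$$|g'(x)|\propto\sqrt z\sum_j\omega_je^{-(z-1)\xi_j^2}=\frac{\sqrt\pi}2+O\big((z-1)^{2m}\big).$$

Thus $g''$ has a zero of order $2m-1$ and no other. It is the unique minimizer of $\Gamma$, and $n=2m$.

*A continuum of exponents.* Fix $\mu>0$. Let $X$ have density proportional to $a^{-\mu-4}$ on $[1,\infty)$. Independently, let $J$ be a positive odd integer with $\mathbb P(J=j)\propto j^{-4}$. Take for $w$ the nonincreasing quantile function of $cX^2J^2$, with $c$ normalizing the mean. Then, for some $D>0$,

$$|g'(x)|=D\int_1^\infty\mu a^{-\mu-1}\vartheta(\sqrt c\,ax)\,da,\qquad
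\vartheta(t)=\frac{4t}{\sqrt\pi}\sum_{j=1,3,\dots}e^{-j^2t^2}=\sum_{l\in\mathbb Z}(-1)^le^{-\pi^2l^2/4t^2}.$$

The last equality is Poisson summation. The two series show that $0<\vartheta<1$ and $1-\vartheta(t)\le2e^{-\pi^2/4t^2}$. Therefore $|g'|<D$, and

$$1-\frac{|g'(x)|}D\sim(\sqrt c\,x)^\mu\int_0^\infty\mu t^{-\mu-1}\big(1-\vartheta(t)\big)dt\qquad(x\to0),$$

where the integral is finite and positive. This proves Theorem 4. ∎

These results concern algorithm R and a Poisson number of clauses. For marginal profiles we have determined the exponents and the order of the scaling function, but have not shown that $N^{-\theta}\ln P$ converges in the window. Finding that limit is the natural next step. Another is to decide whether prescriptions that assign the most frequent variables first change these exponents.
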